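\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\newcommand\HH{\mathcal{H}}
\newcommand\LL{\mathcal{L}}
\newcommand\RR{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title[Slowly moving controls for a long wave system]{The Cost of Controllability of the Generalized Symmetric Regularized Long Wave System with a Slowly Moving Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The symmetric regularized long wave system describes small amplitude waves in a plasma. Gallego and Montes studied its exact controllability on the torus by a distributed control moving at a speed $|c|>2$. We determine what is lost when the control is slowed down. We use $L^2$ controls, states in $H^2\times H^1$ with density of mean zero, and a nonzero smooth control profile that vanishes on an arc. First, for every $c\neq0$ and $T\geq2\pi/|c|$, the cost of controlling the linearized system lies between two expressions of the form $C(T^{-1/2}+T^{-3/2})\exp(C'|c|^{-4/3}T^{-1})$, with $C,C'>0$. Thus the cost of one lap is exponential in $|c|^{-1/3}$ as $c\to0$. Second, a continuous weight $B(x,t/T)$ controls the linearized system at the optimal cost $O(T^{-1/2})$, as $T\to\infty$, if and only if it vanishes identically on no straight line. Finally, the nonlinear system can avoid the exponential cost. For the nonlinearity $u^p\partial_xu$ and small $|c|$, states of norm at most a small multiple of $|c|$ are joined in one lap, at constant speed, by controls of norm $O(|c|^{1/2+1/(3p)})$.
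\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the Problem}

C. Seyler and D. Fenstermacher \cite{SF} obtained the symmetric regularized long wave (SRLW) system as a two-way model for ion acoustic and space-charge waves of small amplitude. On the torus $\T=\R/2\pi\Z$, with an integer power $p\geq1$ and a distributed control, its generalized version is
\begin{equation}\label{NL}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u+u^p\partial_xu-\partial_xv=a(x,t)h(x,t),\\
\partial_tv-\partial_xu=0.
\end{cases}
\end{equation}
Here $u$ is a velocity, $v$ is a density, $h$ is the control, and the real weight $a$ describes where the control acts. The linearization at rest is
\begin{equation}\label{L}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u-\partial_xv=a(x,t)h(x,t),\\
\partial_tv-\partial_xu=0.
\end{cases}
\end{equation}

The eigenvalues of \eqref{L} accumulate at $\pm i$. Such an accumulation is an obstacle to control from a fixed place, as S. Micu \cite{Micu} showed for the linearized Benjamin--Bona--Mahony (BBM) equation. The usual remedy is to move the control, by taking $a(x,t)=b(x+ct)$. In this way L. Rosier and B.-Y. Zhang \cite{RZ} proved the local exact controllability of the BBM equation for $c\neq0$ and $T>2\pi/|c|$. The structurally damped wave equation was treated in \cite{MRR}. E. Cerpa and E. Cr\'epeau \cite{CC} treated the improved Boussinesq equation under a condition on the speed.

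The work closest to ours is that of F. A. Gallego and A. M. Montes \cite[Theorem 1.2]{GM}, on the local exact controllability of \eqref{NL} for $|c|>2$ and $T>2\pi/|c|$. The restriction on $c$ keeps the frequencies of the two families of waves apart, as their moment method requires. Their nonlinear result comes from a fixed point argument at the rest state, so the sizes of the data and of the controls are governed by the cost of controlling \eqref{L}. To our knowledge, the dependence of the cost on the speed has not been determined for any of these models. This leads to three questions.

\medskip
\emph{\textbf{Problem $\mathcal A$:} How far can the speed be reduced, and at what price? That is, how does the cost of controlling \eqref{L} with the weight $b(x+ct)$ depend on $c$ and $T$?}

\medskip
\emph{\textbf{Problem $\mathcal B$:} If the control must move slowly, which motions make the cost as small as that of a control acting on the whole torus, up to a constant?}

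\medskip
\emph{\textbf{Problem $\mathcal C$:} Does the linearized system predict the size of the controls needed for \eqref{NL} when $|c|$ is small?}

\subsection{Main Results and Notations}

Integrals over $\T$ are taken with respect to the normalized measure, so the norm of $L^2(\T)$ satisfies $\|w\|^2=\sum_k|\widehat w(k)|^2$. We put $Q_T=\T\times(0,T)$ and write $\|\cdot\|_E$ for the norm of $L^2(E)$. No control can change the mean of $v$, and adding a constant to $v$ preserves the equations. We therefore use the state space
\[
X=\{U=(u,v)\in H^2(\T)\times H^1(\T):\ \widehat v(0)=0\},
\]
with
\[
\|U\|_X^2=\|(1-\partial_x^2)u\|^2+\|(1-\partial_x^2)^{1/2}v\|^2 .
\]
This is the Sobolev level that corresponds to controls in $L^2(Q_T)$, and it is the only one considered here.

\begin{definition}\label{defcost}
The \emph{cost} $K\in(0,\infty]$ of \eqref{L} in time $T$ is
\[
K=\sup_{\|U_0\|_X\leq1}\ \inf\bigl\{\|h\|_{Q_T}:\ h\text{ drives \eqref{L} from }U(0)=U_0\text{ to }U(T)=0\bigr\}.
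\]
\end{definition}

The free evolution is unitary, so $K<\infty$ is equivalent to exact controllability. When $a\equiv1$, the cost is comparable to $T^{-1/2}+T^{-3/2}$ (Lemma \ref{full}).

Throughout the paper, $b\in C^\infty(\T)$ is real, is not identically zero, and vanishes on some open arc. We denote by $\ell\in(0,2\pi)$ the length of the longest arc on which it vanishes.

\subsubsection{\textbf{Case of a Uniform Motion}}

Let $K(c,T)$ be the cost for $a(x,t)=b(x+ct)$. Our main result answers Problem $\mathcal A$ for all speeds, as soon as the control completes one lap.

\begin{theorem}\label{main1}
There is $C\geq1$, depending only on $b$, such that for all $c\neq0$ and $T\geq2\pi/|c|$,
\[
\frac1C\exp\Bigl(\frac{1}{C|c|^{4/3}T}\Bigr)\ \leq\ \frac{K(c,T)}{T^{-1/2}+T^{-3/2}}\ \leq\ C\exp\Bigl(\frac{C}{|c|^{4/3}T}\Bigr).
\]
\end{theorem}

Thus the linear system is controllable at every nonzero speed, but far from uniformly. For a fixed number of laps, $\log K(c,T)$ is comparable to $|c|^{-1/3}$ as $c\to0$. Moreover, $\sqrt T\,K(c,T)$ stays bounded as $c\to0$ exactly when the number of laps is at least of order $|c|^{-1/3}$. We do not identify the best constants in the exponentials.

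The exponents have a simple explanation. Waves of wave number $k$ have group velocities $\pm(1+k^2)^{-3/2}$. A packet with $k\approx|c|^{-1/3}$ can therefore travel with the control while staying in the gap of $b$. Its envelope behaves like a solution of the Schr\"odinger equation during a time of order $|c|^{4/3}T$. So the long time problem for a slow control resembles the \emph{short} time problem for the Schr\"odinger equation, whose cost is exponential in the inverse of the time \cite{Miller,TT}. Packets that do not move relative to the control are also a familiar obstruction for discretized wave equations \cite{Zuazua}.

The upper bound does not use the moment method and needs no separation of the frequencies. It relies on the Tur\'an--Nazarov inequality \cite{Nazarov}; see \cite{YH} for the relation between that inequality and observability of Schr\"odinger equations.

\subsubsection{\textbf{Case of a General Motion}}

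Let $B\in C(\T\times[0,1])$ be real, and let $K_B(T)$ be the cost for $a(x,t)=B(x,t/T)$. A \emph{line} is a set $\{(x_0+\nu s,s):0\leq s\leq1\}$ with $x_0\in\T$ and $\nu\in\R$. It is \emph{vertical} if $\nu=0$. The next result answers Problem $\mathcal B$ for these weights.

\begin{theorem}\label{main2}
The following statements hold, with constants $C$ depending on $B$.
\begin{enumerate}
\item If $B$ vanishes identically on no line, then $K_B(T)\leq CT^{-1/2}$ for large $T$. Otherwise $\sqrt T\,K_B(T)\to\infty$ as $T\to\infty$.
\item If $B$ vanishes identically on no vertical line, then $K_B(T)\leq\exp(CT^{1/3})$ for $T\geq1$.
\item If $B$ vanishes in a neighborhood of some line, then $K_B(T)\geq\exp(T^{1/3}/C)$ for large $T$.
\end{enumerate}
\end{theorem}

The condition in (1) is an analogue of the time dependent geometric control condition of \cite{LLTT}, with rays of every velocity. By (2) and (3), among weights that visit every point, a uniform translation gives the largest possible order of $\log K_B(T)$. A single change of direction removes the loss.

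\begin{corollary}\label{reverse}
Let $T=4\pi/|c|$ with $|c|$ small. Two laps in the same direction have cost at least $\exp(|c|^{-1/3}/C)$. One lap in each direction, that is, $a(x,t)=b(x+c\min\{t,T-t\})$, has cost at most $C|c|^{1/2}$. Here $C$ depends only on $b$.
\end{corollary}

\subsubsection{\textbf{Nonlinear Case}}

For Problem $\mathcal C$ we return to the uniform motion.

\begin{theorem}\label{main3}
Fix an integer $p\geq1$ and $L\geq2\pi$. There are $C\geq1$ and $c_0>0$, depending only on $b$, $p$ and $L$, such that the following holds for $0<|c|\leq c_0$, $T=L/|c|$ and $a(x,t)=b(x+ct)$.
\begin{enumerate}
\item If $\|U_0\|_X+\|U_T\|_X\leq|c|/C$, there is a control with
\[
\|h\|_{Q_T}\leq C|c|^{\frac12+\frac1{3p}}
\]
for which \eqref{NL} has a solution $U\in C([0,T];X)$ with $U(0)=U_0$ and $U(T)=U_T$.
\item If $0<\delta\leq|c|/C$, there is $U_0$ with $\|U_0\|_X=\delta$ such that every control driving \eqref{NL} from $U_0$ to $0$ in time $T$ satisfies
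\[
\|h\|_{Q_T}\geq\min\Bigl\{\tfrac14K(c,T)\,\delta,\ \ C^{-1}|c|^{\frac12}(|c|\delta)^{\frac1{p+1}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Some states of norm $|c|/C$ need exponentially large controls in the linearized system. By (1), all of them need only small controls in the nonlinear system. By (2), the exponential ratio between control and state reappears for exponentially small states. The bounds in (1) and (2) do not match, and we do not claim that either is optimal. The proof of (1) is an instance of J.-M. Coron's return method \cite{Coron}: the control creates a weak current, which bends the paths of the hidden packets, and then removes it.

\medskip
Section 2 contains the duality argument, the spectral analysis and the proof of Theorem \ref{main1}. In Section 3 we prove an observability inequality in the presence of a weak current, and deduce the remaining results.

\section{Cost of Controllability for a Uniform Motion}

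\subsection{Well-posedness and Duality}

For later use we allow a real continuous coefficient $m(t)$ and consider
\begin{equation}\label{Lm}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u+m(t)\partial_xu-\partial_xv=ah+f,\\
\partial_tv-\partial_xu=g,
\end{cases}
\end{equation}
where $a$ is bounded, $f\in L^1(0,T;L^2)$, and $g\in L^1(0,T;H^1)$ has mean zero in $x$. The map
\[
U\mapsto Z=\bigl((1-\partial_x^2)u,\ (1-\partial_x^2)^{1/2}v\bigr)
\]
is an isometry of $X$ onto $\HH=\{Z\in L^2(\T)^2:\widehat{Z_2}(0)=0\}$. When $h=f=g=0$, the system becomes
\begin{equation}\label{Ak}
\frac{d}{dt}\widehat Z(k)=iA_k(t)\widehat Z(k),\qquad
A_k(t)=\begin{pmatrix}-m(t)\sigma(k)&\rho(k)\\ \rho(k)&0\end{pmatrix},
\end{equation}
where
\[
\rho(\xi)=\frac{\xi}{\sqrt{1+\xi^2}},\qquad \sigma(\xi)=\frac{\xi}{1+\xi^2}.
\]
The matrices $A_k$ are real, symmetric and uniformly bounded. Hence the propagator $S(t,t')$ is unitary on $\HH$. It preserves real functions, and the solution of \eqref{Lm} is
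\begin{equation}\label{duhamel}
Z(t)=S(t,0)Z(0)+\int_0^tS(t,t')\bigl(ah+f,\ (1-\partial_x^2)^{1/2}g\bigr)(t')\,dt'.
\end{equation}
The map $U\mapsto u^p\partial_xu$ is locally Lipschitz from $X$ to $L^2(\T)$. So \eqref{NL} is locally well posed in $X$, with uniqueness in $C([0,T];X)$.

For $\Phi\in\HH$, we always denote by $\varphi(\cdot,t)$ the first component of $S(t,0)\Phi$. Note that $\|\varphi(\cdot,t)\|\leq\|\Phi\|$. The cost of \eqref{Lm} is defined as in Definition \ref{defcost}, with $f=g=0$.

\begin{lemma}\label{dual}
The cost $K$ of \eqref{Lm} is the best constant in
\begin{equation}\label{obs}
\|\Phi\|\leq K\|a\varphi\|_{Q_T},\qquad\Phi\in\HH.
\end{equation}
This constant is the same for real and for complex $\Phi$. If $K<\infty$, there is a control $h$, depending linearly on $(U_0,U_T,f,g)$, which drives \eqref{Lm} from $U_0$ to $U_T$ and satisfies
\[
\|h\|_{Q_T}\leq Kd,\qquad\sup_{0\leq t\leq T}\|U(t)\|_X\leq\bigl(1+\|a\|_\infty\sqrt T\,K\bigr)d,
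\]
where $d=\|U_0\|_X+\|U_T\|_X+\|f\|_{L^1(0,T;L^2)}+\|g\|_{L^1(0,T;H^1)}$.
\end{lemma}

\begin{proof}
The operator $\LL h=\int_0^TS(0,t)(ah,0)\,dt$ has adjoint $\LL^*\Phi=a\varphi$. When $f=g=0$, we have $Z(T)=0$ exactly when $\LL h=-Z(0)$. If $\LL h=\Phi$, then $\|\Phi\|^2\leq\|h\|_{Q_T}\|\LL^*\Phi\|_{Q_T}$, so \eqref{obs} holds with the cost as constant. Conversely, if \eqref{obs} holds, then $\LL^*(\LL\LL^*)^{-1}$ is a right inverse of $\LL$ of norm at most $K$. Together with \eqref{duhamel}, this right inverse gives the last assertion. Finally, the squares of both sides of \eqref{obs} are sums of the contributions of $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$.
\end{proof}

\subsection{Spectral Analysis}

In the rest of this section $m=0$. Put $\alpha_k^\pm=(\widehat{\Phi_1}(k)\pm\widehat{\Phi_2}(k))/\sqrt2$. These are arbitrary square summable sequences subject to $\alpha_0^+=\alpha_0^-$, and $\|\Phi\|^2=\sum_k(|\alpha_k^+|^2+|\alpha_k^-|^2)$. We have
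\begin{equation}\label{free}
\varphi(x,t)=\sum_{k\in\Z}\varphi_k(t)e^{ikx},\qquad
\varphi_k(t)=\frac{\alpha_k^+e^{i\rho(k)t}+\alpha_k^-e^{-i\rho(k)t}}{\sqrt2}.
\end{equation}
We shall use the formulas
\[
\rho'(\xi)=(1+\xi^2)^{-3/2},\qquad\rho''(\xi)=-3\xi(1+\xi^2)^{-5/2}.
\]

\begin{lemma}\label{full}
The cost $K_0(T)$ for $a\equiv1$ is comparable to $T^{-1/2}+T^{-3/2}$, with absolute constants.
\end{lemma}

\begin{proof}
For $k\neq0$, the Hermitian form $\int_0^T|\varphi_k|^2dt$ in $(\alpha_k^+,\alpha_k^-)$ has smallest eigenvalue
\[
\frac T2\Bigl(1-\Bigl|\frac{\sin\rho(k)T}{\rho(k)T}\Bigr|\Bigr).
\]
Since $2^{-1/2}\leq|\rho(k)|<1$, this is comparable to $\min\{T,T^3\}$, uniformly in $k$. For $k=0$ the form equals $T(|\alpha_0^+|^2+|\alpha_0^-|^2)$. Now apply Parseval's identity and Lemma \ref{dual}.
\end{proof}

In the frame of the control, the time frequencies are $\mu^\pm(k)$, where $\mu^\pm(\xi)=\pm\rho(\xi)-c\xi$. They may coincide, but we only need to count them.

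\begin{lemma}\label{count}
There is an absolute constant $C$ such that, for $c\neq0$, $\tau\in\R$, $r>0$ and either sign,
\[
\#\{k\in\Z:\ |\mu^\pm(k)-\tau|\leq r\}\leq C\bigl(1+r|c|^{-1}+r^{1/2}|c|^{-2/3}\bigr).
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu^\pm$ and $\Omega=\{\xi\in\R:|c|/2\leq\rho'(\xi)\leq2|c|\}$. This set has at most two components, and its complement has at most three. On a component of the complement we have $|\mu'|\geq|c|/2$, so the condition $|\mu-\tau|\leq r$ defines an interval of length at most $4r/|c|$.

If $|c|\geq1/8$, then $\Omega\subset[-3,3]$ and we are done. If $|c|<1/8$, then on $\Omega$ we have $|\xi|\geq1$, and hence $|\mu''|=3|\rho|(\rho')^{4/3}\geq|c|^{4/3}/2$. On each component of $\Omega$, the function $\mu$ is convex or concave, so $|\mu-\tau|\leq r$ defines at most two intervals. If one of them has length $d$, the second difference of $\mu$ at its endpoints and midpoint gives $|c|^{4/3}d^2/8\leq4r$. The result follows.
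\end{proof}

We also need the standard Ehrenpreis cutoffs (see \cite[Chapter 1]{Hormander}). For each integer $n\geq1$ there is $\chi_n\in C_c^\infty(-1,1)$ with
\begin{equation}\label{cutoff}
0\leq\chi_n\leq1,\qquad\chi_n=1\ \text{on }[-\tfrac12,\tfrac12],\qquad|\chi_n^{(j)}|\leq(8n)^j\quad(0\leq j\leq n).
\end{equation}
Indeed, take a smooth function with values in $[0,1]$, equal to $1$ on $[-\frac58,\frac58]$ and supported in $(-\frac78,\frac78)$. Convolve it $n$ times with the uniform probability density on $[-\frac1{8n},\frac1{8n}]$, whose derivative is a measure of total variation $8n$.

\subsection{Waves that Travel with the Control}

\begin{proposition}\label{packet}
For every $r\in(0,\pi)$ there is $\kappa\in(0,1)$ with the following property. Let $x_0\in\T$, $c\neq0$, $T>0$, and let $n$ be an integer such that
\begin{equation}\label{ncond}
1\leq n\leq\kappa\min\bigl\{|c|^{-1/3},\ |c|^{-4/3}T^{-1}\bigr\}.
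\end{equation}
Then there is $\Phi\neq0$ such that
\[
\|\varphi(\cdot,t)\|_{\{x:\ \dist(x+ct,\,x_0)\geq r\}}\leq e^{-n}\|\Phi\|,\qquad0\leq t\leq T.
\]
\end{proposition}

\begin{proof}
By translation we may take $x_0=0$. Put $\Lambda=9e^2/\sin(r/2)$, and assume that $\kappa\leq1/(8\Lambda)$. By \eqref{ncond}, $|c|^{-1/3}\geq2$. Hence $\xi_0=(|c|^{-2/3}-1)^{1/2}$ satisfies
\[
\rho'(\xi_0)=|c|,\qquad\xi_0\geq\tfrac12|c|^{-1/3},\qquad2\Lambda n\leq\xi_0/2.
\]
The function $\rho$ is holomorphic in the right half-plane. On the disc $|\zeta-\xi_0|\leq\xi_0/2$ we have $|1+\zeta^2|=|\zeta+i||\zeta-i|\geq\xi_0^2/4$, and so $|\rho''(\zeta)|\leq144\xi_0^{-4}$. Therefore the function $\psi(\zeta)=\rho(\zeta)-\rho(\xi_0)-|c|(\zeta-\xi_0)$ satisfies
\[
|\psi(\zeta)|\leq C_1|c|^{4/3}|\zeta-\xi_0|^2
\]
on this disc, with $C_1$ absolute. We fix $\kappa=\min\{1/(8\Lambda),\,1/(4C_1\Lambda^2)\}$. Then \eqref{ncond} gives
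\begin{equation}\label{phase}
T|\psi(\zeta)|\leq4C_1\Lambda^2n^2|c|^{4/3}T\leq n\qquad\text{for }|\zeta-\xi_0|\leq2\Lambda n.
\end{equation}

Define
\[
g(\xi)=\chi_n\Bigl(\frac{\xi-\xi_0}{\Lambda n}\Bigr),\qquad
\varphi(x,t)=\sum_kg(k)e^{ikx+i\sgn(c)\rho(k)t}.
\]
Since $g(0)=0$, this is of the form \eqref{free}, with $\|\Phi\|^2=2\sum_kg(k)^2\geq\Lambda n$. If $y=x+ct$, then
\[
|\varphi(x,t)|=\Bigl|\sum_kG_t(k)e^{iky}\Bigr|,\qquad G_t=g\,e^{i\sgn(c)t\psi}.
\]
Let $0\leq t\leq T$, $|\xi-\xi_0|\leq\Lambda n$ and $0\leq j\leq n$. By \eqref{phase} and Cauchy's estimate on the circle of radius $\Lambda n$ about $\xi$,
\[
|\partial_\xi^je^{\pm it\psi(\xi)}|\leq j!\,(\Lambda n)^{-j}e^n\leq\Lambda^{-j}e^n.
\]
Also $|g^{(j)}|\leq(8/\Lambda)^j$. Leibniz' rule gives $|G_t^{(n)}|\leq(9e/\Lambda)^n$ on $\R$.

Multiplication by $(1-e^{iy})^n$ replaces the coefficients $G_t(k)$ by their $n$-th backward differences. These are bounded by $\sup|G_t^{(n)}|$, and at most $2\Lambda n+n+1\leq3\Lambda n$ of them are nonzero. Thus
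\[
\|(1-e^{iy})^n\varphi(\cdot,t)\|\leq\sqrt3\,(9e/\Lambda)^n\|\Phi\|.
\]
Where $\dist(y,0)\geq r$, we have $|1-e^{iy}|\geq2\sin(r/2)$. The norm of $\varphi(\cdot,t)$ on that set is therefore at most $\sqrt3\,(2e)^{-n}\|\Phi\|\leq e^{-n}\|\Phi\|$.
\end{proof}

\subsection{Observability of the Linear System}

We recall the Tur\'an--Nazarov inequality \cite{Nazarov}. There is an absolute constant $A_0\geq1$ such that
\[
\sup_I|P|\leq\bigl(A_0|I|/|E|\bigr)^{n-1}\sup_E|P|
\]
whenever $P(t)=\sum_{j=1}^nc_je^{i\lambda_jt}$ with complex $c_j$ and real $\lambda_j$, $I$ is a bounded interval, and $E\subset I$ has positive measure.

Suppose that $|E|\geq\theta|I|$, with $0<\theta\leq1$. Apply the inequality to the subset of $E$ on which $|P|^2\leq2|E|^{-1}\int_E|P|^2$. This subset has measure at least $|E|/2$, so
\begin{equation}\label{TN}
\|P\|_I\leq D^n\|P\|_E,\qquad D=2A_0/\theta.
\end{equation}
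Inequality \eqref{TN} also holds for $P=\sum_jP_j(t)e^{i\lambda_jt}$, with polynomials $P_j$, if its \emph{order} $\sum_j(1+\deg P_j)$ is at most $n$. To see this, replace $t$ by $(e^{i\eps t}-1)/(i\eps)$ in each $P_j$ and let $\eps\to0$.

We apply \eqref{TN} first in time and then in space. In both proofs we may assume, by density, that the sum \eqref{free} is finite.

\begin{proposition}\label{universal}
Let $T>0$ and $0<\theta\leq1$. Let $E\subset Q_T$ be measurable, with $|\{t:(x,t)\in E\}|\geq\theta T$ for almost every $x$. Then every function \eqref{free} satisfies
\[
\|\varphi\|_{Q_T}\leq\exp\bigl(C_\theta(1+T^{1/3})\bigr)\|\varphi\|_E,
\]
where $C_\theta$ depends only on $\theta$.
\end{proposition}

\begin{proof}
Let $Jw(t)=\int_0^t\sin(t-t')w(t')\,dt'$, and let
\[
V_n=\ker(\partial_t^2+1)^n=\{P_1(t)e^{it}+P_2(t)e^{-it}:\ \deg P_1,\deg P_2<n\}.
\]
Since $(\partial_t^2+1)Jw=w$, we have $JV_n\subset V_{n+1}$. The convolution kernel of $J^n$ is bounded by $t^{n-1}/(n-1)!$. Hence the norm of $J^n$ on $L^2(0,T)$ is at most $T^n/n!\leq(eT/n)^n$.

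Put $\eps_k=(1+k^2)^{-1}$. Then $\varphi_k''+\varphi_k=\eps_k\varphi_k$, so $\varphi_k-\eps_kJ\varphi_k\in V_1$. It follows that
\[
\varphi_k-\eps_k^nJ^n\varphi_k=\sum_{j=0}^{n-1}\eps_k^jJ^j(\varphi_k-\eps_kJ\varphi_k)\in V_n.
\]
Write $\varphi=P+\RR$, where $\RR=\sum_{|k|\geq n}\eps_k^n(J^n\varphi_k)e^{ikx}$. By Parseval's identity,
\[
\|\RR\|_{Q_T}\leq(eT/n^3)^n\|\varphi\|_{Q_T}.
\]
For each $x$, the function $P(x,\cdot)$ is the sum of an element of $V_n$ and a combination of the $e^{i\rho(k)t}$ with $|k|<n$. Its order is at most $4n$. Applying \eqref{TN} for almost every $x$, we obtain $\|P\|_{Q_T}\leq D^{4n}\|P\|_E$. Consequently
\[
\|\varphi\|_{Q_T}\leq D^{4n}\|\varphi\|_E+2D^{4n}\|\RR\|_{Q_T}
\leq D^{4n}\|\varphi\|_E+2\Bigl(\frac{eD^4T}{n^3}\Bigr)^n\|\varphi\|_{Q_T}.
\]
For $n=\lceil(4eD^4T)^{1/3}\rceil$, the last term is at most $\frac12\|\varphi\|_{Q_T}$ and can be absorbed.
\end{proof}

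The next estimate takes advantage of a large number of laps. From now on we write
\[
N=|c|^{-4/3}T^{-1}.
\]

\begin{proposition}\label{manylaps}
Let $\omega\subset\T$ be a nonempty open arc, and let $E=\{(x,t)\in Q_T:x+ct\in\omega\}$. There are $L_1$ and $C$, depending only on $\omega$, such that
\[
\sqrt T\,\|\Phi\|\leq e^{C(1+N)}\|\varphi\|_E
\]
for all $\Phi\in\HH$, whenever $T\geq1$ and $|c|T\geq L_1$.
\end{proposition}

\begin{proof}
Let $D$ be the constant in \eqref{TN} for the subset $\omega$ of a period, and let $n\geq1$ be an integer to be chosen. Put $\chi(t)=\chi_n(2t/T-1)$ and $r=32Dn/T$. Denote by $\widehat\chi$ the unitary Fourier transform of $\chi$. By \eqref{cutoff},
\begin{equation}\label{tail}
\int_{|\tau|>r}|\widehat\chi(\tau)|^2d\tau\leq r^{-2n}\int_0^T|\chi^{(n)}|^2dt\leq(2D)^{-2n}T.
\end{equation}
The Fourier transform in time of $\chi(t)\varphi(y-ct,t)$ is
\[
F(y,\tau)=\sum_kF_k(\tau)e^{iky},\qquad
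F_k(\tau)=\frac1{\sqrt2}\sum_\pm\alpha_k^\pm\,\widehat\chi(\tau-\mu^\pm(k)).
\]
Let $I_\tau$ be the set of $k$ such that $|\mu^\pm(k)-\tau|\leq r$ for at least one sign. Write $F=P+\RR$, where $P(y,\tau)=\sum_{k\in I_\tau}F_k(\tau)e^{iky}$. By \eqref{tail},
\[
\|\RR\|_{\T\times\R}^2=\sum_k\int_{\{\tau:\,k\notin I_\tau\}}|F_k|^2d\tau\leq(2D)^{-2n}T\|\Phi\|^2.
\]
By Lemma \ref{count}, there is $C_2=C_2(\omega)$ such that, for all $\tau$,
\[
\#I_\tau\leq C_2\Bigl(1+\frac{n}{|c|T}+\sqrt{nN}\Bigr).
\]
Take $L_1=3C_2$, and require that $n\geq\max\{3C_2,9C_2^2N\}$. Then $\#I_\tau\leq n$. Applying \eqref{TN} in $y$ for each $\tau$ gives $\|P\|_{\T\times\R}\leq D^n\|P\|_{\omega\times\R}$. By Plancherel's theorem,
\[
\|F\|_{\T\times\R}\leq D^n\|F\|_{\omega\times\R}+2D^n\|\RR\|_{\T\times\R}
\leq D^n\|\varphi\|_E+2^{1-n}\sqrt T\,\|\Phi\|.
\]
On the other hand, $\chi=1$ on $[T/4,3T/4]$. By Lemma \ref{full}, applied to $S(T/4,0)\Phi$, and since $T\geq1$,
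\[
\|F\|_{\T\times\R}\geq\|\Phi\|/K_0(T/2)\geq\kappa_0\sqrt T\,\|\Phi\|,
\]
with an absolute $\kappa_0>0$. Require also that $2^{1-n}\leq\kappa_0/2$. We obtain $\kappa_0\sqrt T\|\Phi\|\leq2D^n\|\varphi\|_E$. The least admissible $n$ is at most $C(1+N)$.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{main1}}

\emph{Lower bound.} Choose $x_0$ and $r\in(0,\pi)$ such that $b(y)=0$ when $\dist(y,x_0)\leq r$. Let $\kappa$ be given by Proposition \ref{packet}, and put $n=\lfloor\kappa N\rfloor$.

If $n=0$, then $e^{\kappa N}\leq e$, and the inequality $K(c,T)\geq K_0(T)/\|b\|_\infty$ suffices. Suppose that $n\geq1$. Since $|c|T\geq1$, we have $N\leq|c|^{-1/3}$, so \eqref{ncond} holds. In particular $|c|\leq1$ and $T\geq1$. The wave of Proposition \ref{packet} satisfies $\|a\varphi\|_{Q_T}\leq\|b\|_\infty\sqrt T\,e^{-n}\|\Phi\|$. By Lemma \ref{dual},
\[
K(c,T)\geq\frac{e^{\kappa N-1}}{\|b\|_\infty\sqrt T}.
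\]

\emph{Upper bound.} Choose an open arc $\omega$ on which $|b|\geq\|b\|_\infty/2$, and let $E$ and $L_1$ be as in Proposition \ref{manylaps}. If $T\geq1$ and $|c|T\geq L_1$, that proposition and Lemma \ref{dual} give the result.

Otherwise, the identity $T^{1/3}=(|c|T)^{4/3}N$ shows that $T^{1/3}\leq1+L_1^{4/3}N$. Since $T\geq2\pi/|c|$, complete laps fill at least half of $(0,T)$. Hence Proposition \ref{universal} applies to $E$, with $\theta$ equal to the length of $\omega$ divided by $4\pi$. It gives
\[
\|\Phi\|\leq K_0(T)\|\varphi\|_{Q_T}\leq K_0(T)e^{C(1+N)}\|a\varphi\|_{Q_T}.
\]
Lemmas \ref{dual} and \ref{full} finish the proof. \hfill$\square$

\section{Other Motions and the Nonlinear System}

\subsection{Observability in a Weak Current}

A current of size $T^{-1/3}$ displaces the waves of wave number $T^{1/3}$ by a distance of order one in time $T$. The following result takes this bending into account. Its proof involves one spectral and one geometric constant, as does the description of the large time observability constant of the wave equation in \cite{HPT}.

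\begin{proposition}\label{rays}
Let $B\in C(\T\times[0,1])$ and $\beta\in C^1([0,1])$ be real, and put $M(s)=\int_0^s\beta$. Assume that:
\begin{enumerate}
\item[(a)] for some $s_0\in(0,1]$, we have $\beta=0$ on $[0,s_0]$ and $B\not\equiv0$ on $\T\times[0,s_0]$;
\item[(b)] for all $x_0\in\T$ and $\eta\in\R$, the function $s\mapsto B(x_0+\eta^3s-\frac12\eta^2M(s),s)$ is not identically zero on $[0,1]$.
\end{enumerate}
Then there are $C$ and $T_0$ such that, for $T\geq T_0$, the cost of \eqref{Lm} with
\[
a(x,t)=B(x,t/T),\qquad m(t)=T^{-1/3}\beta(t/T)
\]
is at most $CT^{-1/2}$.
\end{proposition}

\begin{proof}
\emph{Step 1. Approximate solutions.} Let $T\geq1$. The matrix in \eqref{Ak} is
\[
A_k(t)=\rho(k)\begin{pmatrix}-2\eps&1\\1&0\end{pmatrix},\qquad\eps=\eps(k,t)=\frac{m(t)}{2\sqrt{1+k^2}}.
\]
It has orthonormal eigenvectors $\mathbf e^\pm(\eps)$, which are smooth functions of $\eps$ alone, with $\mathbf e^\pm(0)=(1,\pm1)/\sqrt2$. The eigenvalues are $\lambda^\pm(k,t)$, where
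\begin{equation}\label{eig}
\lambda^\pm(\xi,t)=-\tfrac12m(t)\sigma(\xi)\pm\rho(\xi)\Bigl(1+\frac{m(t)^2}{4(1+\xi^2)}\Bigr)^{1/2}.
\end{equation}
Put $\Theta^\pm(\xi,t)=\int_0^t\lambda^\pm(\xi,t')\,dt'$, and define $\alpha_k^\pm$ as in Section 2. Since $m(0)=0$, the function
\[
Y_k(t)=\sum_\pm\alpha_k^\pm e^{i\Theta^\pm(k,t)}\mathbf e^\pm(\eps(k,t))
\]
satisfies $Y_k(0)=\widehat\Phi(k)$. Moreover $|Y_k'-iA_kY_k|\leq C|m'(t)|\,|\widehat\Phi(k)|$. Both $\int_0^T|m'|$ and $\sup|m|$ are $O(T^{-1/3})$. By Duhamel's formula and unitarity, the function
\[
\widetilde\varphi(x,t)=\frac1{\sqrt2}\sum_k\sum_\pm\alpha_k^\pm e^{i\Theta^\pm(k,t)+ikx}
\]
therefore satisfies $\|\varphi(\cdot,t)-\widetilde\varphi(\cdot,t)\|\leq CT^{-1/3}\|\Phi\|$ on $[0,T]$. Also $\|\widetilde\varphi(\cdot,t)\|\leq\|\Phi\|$. By Lemma \ref{dual}, it suffices to bound
\[
\mathcal Q_T(\Phi)=\int_0^1\int_\T B(x,s)^2|\widetilde\varphi(x,Ts)|^2dx\,ds
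\]
from below by a fixed positive multiple of $\|\Phi\|^2$, for large $T$.

\smallskip
\emph{Step 2. Two constants.} Let $W(x)=\int_0^{s_0}B(x,s)^2ds$, and define
\begin{align*}
\gamma_1&=\inf_{k\neq0}\bigl(\widehat W(0)-|\widehat W(k)|\bigr),\\
\gamma_2&=\inf_{x_0,\eta}\int_0^1B\bigl(x_0+\eta^3s-\tfrac12\eta^2M(s),s\bigr)^2ds.
\end{align*}
The function $W$ is continuous, nonnegative and not identically zero. Hence $|\widehat W(k)|<\widehat W(0)$ for $k\neq0$, and $\widehat W(k)\to0$ as $|k|\to\infty$. Thus $\gamma_1>0$.

The integral defining $\gamma_2$ is continuous in $(x_0,\eta)$, and it is positive by (b). As $|\eta|\to\infty$, its part over $[0,s_0]$ tends to $\widehat W(0)>0$, uniformly in $x_0$. This follows from the Riemann--Lebesgue lemma, after approximating $B^2$ uniformly by trigonometric polynomials in $x$. Thus $\gamma_2>0$. Put $\gamma=\min\{\gamma_1,\gamma_2\}$.

\smallskip
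\emph{Step 3. Blocks of consecutive wave numbers.} Fix an integer $R\geq1$, and let $\Pi_j$ be the projection onto the wave numbers $j,\dots,j+R-1$. We claim that, for $T$ large enough depending on $R$,
\begin{equation}\label{block}
\mathcal Q_T(\Pi_j\Phi)\geq\frac\gamma3\|\Pi_j\Phi\|^2\qquad\text{for all }j\in\Z,\ \Phi\in\HH.
\end{equation}
If not, there is a sequence of triples $(T,j,\Phi)$ with $T\to\infty$, $\Phi=\Pi_j\Phi$, $\|\Phi\|=1$ and $\mathcal Q_T(\Phi)<\gamma/3$. We may assume that $T^{1/3}/(1+|j|)\to\eta\in[0,\infty]$.

Suppose first that $\eta=\infty$. For $t\leq s_0T$ we have
\[
\widetilde\varphi(x,t)=\sum_kw_k(x)e^{i\rho(k)t},\qquad
w_k(x)=\frac{\alpha_k^+e^{ikx}+\alpha_{-k}^-e^{-ikx}}{\sqrt2}.
\]
At most $2R$ of the $w_k$ are nonzero. They satisfy $|w_k|\leq1$, and their indices satisfy $|k|\leq|j|+R$. For two distinct such indices,
\[
T|\rho(k)-\rho(l)|\geq T\bigl(1+(|j|+R)^2\bigr)^{-3/2}\longrightarrow\infty.
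\]
Restrict the integral defining $\mathcal Q_T$ to $s\leq s_0$. The cross terms tend to zero, by the Riemann--Lebesgue lemma in $s$ and dominated convergence in $x$. The diagonal terms satisfy
\[
\int_\T W|w_k|^2dx\geq\frac{\gamma_1}2\bigl(|\alpha_k^+|^2+|\alpha_{-k}^-|^2\bigr).
\]
For $k\neq0$ this follows by expanding the square, and for $k=0$ it follows from $\alpha_0^+=\alpha_0^-$. Hence $\liminf\mathcal Q_T(\Phi)\geq\gamma/2$, a contradiction.

Suppose now that $\eta<\infty$, so that $|j|\to\infty$. We have $\rho'(\xi)\sim|\xi|^{-3}$ and $\sigma'(\xi)\sim-\xi^{-2}$ at infinity. By \eqref{eig},
\[
\partial_\xi\Theta^\pm(\xi,Ts)=\pm Ts\rho'(\xi)-\tfrac12T^{2/3}M(s)\sigma'(\xi)+O(T^{1/3}|\xi|^{-3}).
\]
Uniformly for $\xi\in[j,j+R]$ and $s\in[0,1]$, this converges to
\[
y^\pm(s)=\pm\eta^3s+\tfrac12\eta^2M(s).
\]
Along a subsequence, the polynomials $\sum_{l=0}^{R-1}\alpha_{j+l}^\pm e^{ilx}$ converge to polynomials $g^\pm$ with $\|g^+\|^2+\|g^-\|^2=1$. Therefore, uniformly in $(x,s)$,
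\[
\widetilde\varphi(x,Ts)=\frac{e^{ijx}}{\sqrt2}\sum_\pm e^{i\Theta^\pm(j,Ts)}g^\pm\bigl(x+y^\pm(s)\bigr)+o(1).
\]
By \eqref{eig} again,
\[
\Theta^+(j,Ts)-\Theta^-(j,Ts)=2\rho(j)Ts+O(T^{1/3}j^{-2})=2\rho(j)Ts+o(1).
\]
Since $|\rho(j)|T\to\infty$, the cross term in $\mathcal Q_T(\Phi)$ tends to zero. We conclude that
\[
\lim\mathcal Q_T(\Phi)=\frac12\sum_\pm\int_\T|g^\pm(x)|^2\int_0^1B\bigl(x-y^\pm(s),s\bigr)^2ds\,dx.
\]
The inner integrals are those defining $\gamma_2$, with parameter $\mp\eta$. So the limit is at least $\gamma/2$, again a contradiction. This proves \eqref{block}.

\smallskip
\emph{Step 4. Summing the blocks.} Two wave numbers $k$ and $l$ lie together in exactly $(R-|k-l|)_+$ blocks. Hence, for $V\in C(\T)$ and $w\in L^2(\T)$,
\[
\frac1R\sum_{j\in\Z}\int_\T V|\Pi_jw|^2dx=\int_\T(\mathcal F_RV)|w|^2dx,
\]
where $\mathcal F_RV=\sum_k(1-|k|/R)_+\widehat V(k)e^{ikx}$ is the Fej\'er mean of $V$. Since $B^2$ is uniformly continuous, we can fix $R$ such that $|\mathcal F_R(B^2)-B^2|\leq\gamma/6$ on $\T\times[0,1]$, the mean being taken in $x$. For large $T$, \eqref{block} then gives
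\[
\mathcal Q_T(\Phi)\geq\frac1R\sum_j\mathcal Q_T(\Pi_j\Phi)-\frac\gamma6\|\Phi\|^2\geq\frac\gamma6\|\Phi\|^2.\qedhere
\]
\end{proof}

\subsection*{\bf Proof of Theorem \ref{main2}}

The first assertion of (1) is Proposition \ref{rays} with $\beta=0$ and $s_0=1$.

Suppose that $B$ vanishes on the line with parameters $x_0$ and $\nu$, and let $\eps>0$. Choose $r\in(0,1)$ such that $|B(x,s)|\leq\eps$ when $\dist(x,x_0+\nu s)\leq2r$. Choose $\nu'\neq0$ with $|\nu'-\nu|\leq r$, and put $c=-\nu'/T$. For large $T$, Proposition \ref{packet} applies with
\[
n=\bigl\lfloor\kappa T^{1/3}\min\{|\nu'|^{-1/3},|\nu'|^{-4/3}\}\bigr\rfloor.
\]
Where $\dist(x+ct,x_0)<r$, we have $|B(x,t/T)|\leq\eps$. Hence Lemma \ref{dual} gives
\[
\frac1{\sqrt T\,K_B(T)}\leq\eps+\|B\|_\infty e^{-n}.
\]
Letting $T\to\infty$ and then $\eps\to0$ proves the second assertion of (1). If $B$ vanishes near the line, the same argument works with $\eps=0$, and this proves (3).

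Under the hypothesis of (2), every point of $\T$ has a neighborhood $O$ such that $|B|$ is bounded below by a positive constant on $O\times I$, for some interval $I$ of positive length. By compactness, there are $\eps,\theta>0$ such that $|\{s:|B(x,s)|\geq\eps\}|\geq\theta$ for all $x$. Apply Proposition \ref{universal} to $E=\{|a|\geq\eps\}$, and use Lemmas \ref{dual} and \ref{full}. \hfill$\square$

\subsection*{\bf Proof of Corollary \ref{reverse}}

The first assertion follows from Theorem \ref{main1}. For the second, take $B(x,s)=b(x\pm4\pi\min\{s,1-s\})$, with the sign of $c$. Along a line, the argument of $b$ is $y(s)=x_0+\nu s\pm4\pi\min\{s,1-s\}$. Since $|y(0)-2y(\frac12)+y(1)|=4\pi$, the range of $y$ has length at least $2\pi$. So $B$ vanishes identically on no line, and Theorem \ref{main2}(1) applies. \hfill$\square$

\subsection{The Nonlinear System}

From now on $T=L/|c|\geq1$, and constants depend only on $b$, $p$ and $L$. We have $b(x+ct)=B(x,t/T)$, where $B(x,s)=b(x+L's)$ and $L'=cT\in\{-L,L\}$. We first choose the current.

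\begin{lemma}\label{current}
There is $q\in C_c^\infty(0,1)$ such that, for both values of $L'$, the functions $B$ and $\beta=q^p$ satisfy the hypotheses of Proposition \ref{rays}.
\end{lemma}

\begin{proof}
Fix $s_0\in(\ell/L,1)$, and put $\eta_0=(L-\ell/s_0)^{1/3}>0$. Take a nonnegative $q\in C_c^\infty(s_0,1)$ with
\[
\tfrac12\eta_0^2\int_0^1q^p\,ds>\ell+\ell/s_0.
\]
Hypothesis (a) is clear. The function in (b) is $b(x_0+y(s))$, where
\[
y(s)=(L'+\eta^3)s-\tfrac12\eta^2M(s),\qquad y(0)=0.
\]
If $|L'+\eta^3|>\ell/s_0$, then $|y(s_0)|>\ell$. Otherwise $|\eta|\geq\eta_0$, and then $|y(1)|>\ell$. In both cases the range of $y$ is an interval longer than $\ell$, so (b) holds.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{main3}}

(1) Let $\Gamma\in C^\infty(\T)$ be the function of mean zero with $\Gamma'=1-b^2/\|b\|^2$. With $q$ as in Lemma \ref{current}, define
\[
\bar u(t)=T^{-\frac1{3p}}q(t/T),\qquad
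\bar v=\bar u'(t)\Gamma(x+ct),\qquad
\bar h=\frac{\bar u'(t)\,b(x+ct)}{\|b\|^2}.
\]
These functions vanish at $t=0$ and $t=T$. They satisfy the first equation of \eqref{NL} exactly, because $\bar u$ does not depend on $x$ and $\bar u'-\partial_x\bar v=a\bar h$. The function $g=-\partial_t\bar v$ has mean zero in $x$. Since $|c|=L/T$,
\begin{equation}\label{residual}
\|g\|_{L^1(0,T;H^1)}\leq CT^{-1-\frac1{3p}},\qquad\|\bar h\|_{Q_T}\leq CT^{-\frac12-\frac1{3p}}.
\end{equation}
Write $U=(\bar u,\bar v)+V$, with $V=(\tilde u,\tilde v)$, and $h=\bar h+\tilde h$. Then $U$ solves \eqref{NL} if and only if $V$ solves \eqref{Lm} with the control $\tilde h$, the function $g$ above, and
\[
m=\bar u^p=T^{-1/3}q(t/T)^p,\qquad f=f(V)=\bigl(\bar u^p-(\bar u+\tilde u)^p\bigr)\partial_x\tilde u.
\]
We have $f(0)=0$. Since $\bar u$ is bounded and $H^2(\T)\subset L^\infty(\T)$,
\[
\|f(V)-f(V')\|\leq Cr\|V-V'\|_X\qquad\text{if }\|V\|_X,\|V'\|_X\leq r\leq1.
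\]

By Lemma \ref{current} and Proposition \ref{rays}, the cost of \eqref{Lm} is at most $CT^{-1/2}$ when $|c|$ is small. For $V\in C([0,T];X)$, let $\Psi(V)$ be the trajectory from $U_0$ to $U_T$ given by Lemma \ref{dual} with sources $f(V)$ and $g$. There is a constant $C_3\geq1$ such that $\Psi$ is Lipschitz, with constant $C_3Tr$, on the ball of radius $r\leq1$ of $C([0,T];X)$, and
\[
\sup_t\|\Psi(0)(t)\|_X\leq C_3\bigl(\|U_0\|_X+\|U_T\|_X+T^{-1-\frac1{3p}}\bigr).
\]
Take $r=1/(2C_3T)$. The right-hand side is at most $r/2$, provided that $c_0$ is small and the constant $C$ of the theorem is large. Then $\Psi$ is a contraction of this ball into itself. Its fixed point gives a solution of \eqref{NL} from $U_0$ to $U_T$. By Lemma \ref{dual}, its control satisfies $\|\tilde h\|_{Q_T}\leq CT^{-3/2}$. Together with \eqref{residual}, this proves (1).

\smallskip
(2) We now use the propagator with $m=0$, and write $K=K(c,T)$. By Lemma \ref{dual}, there is a real $\Phi$ with $\|\Phi\|=1$ and $\|a\varphi\|_{Q_T}\leq2/K$. Let $U_0$ correspond to $Z(0)=\delta\Phi$, and let $h$ drive \eqref{NL} from $U_0$ to $0$.

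We have $\|u^p\partial_xu\|\leq C_4\|U\|_X^{p+1}$. Fix $\eps\in(0,1)$ such that
\[
C_4\bigl(2(1+\|b\|_\infty)\eps\bigr)^{p+1}\leq\tfrac12,
\]
and put $d=\eps(\delta/T)^{1/(p+1)}$. If the constant $C$ of the theorem is large, then $T\delta^p\leq T\delta\leq\eps^{p+1}$, which means that $\delta\leq d$. If $\sqrt T\|h\|_{Q_T}>d$, the conclusion holds. Assume therefore that $\sqrt T\|h\|_{Q_T}\leq d$.

Let $r=2(1+\|b\|_\infty)d$. By the choice of $\eps$,
\[
C_4Tr^{p+1}\leq\delta/2\leq r/4.
\]
As long as $\|U\|_X\leq r$ on $[0,t]$, formula \eqref{duhamel} gives
\[
\|U(t)\|_X\leq\delta+\|b\|_\infty d+C_4Tr^{p+1}\leq3r/4.
\]
By continuity, $\|U(t)\|_X\leq r$ on $[0,T]$. Since $Z(T)=0$,
\[
\delta\Phi+\LL h=\int_0^TS(0,t)(u^p\partial_xu,0)\,dt.
\]
Taking the inner product with $\Phi$, we obtain
\[
\delta\leq\frac2K\|h\|_{Q_T}+C_4Tr^{p+1}\leq\frac2K\|h\|_{Q_T}+\frac\delta2.
\]
Hence $\|h\|_{Q_T}\geq K\delta/4$. \hfill$\square$

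\end{document}
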